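# Relative-Error Linear Programming for Constrained POMDPs with Many Small Cost Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safety requirements often take the form of many cost constraints with very small bounds. Poupart et al. (2015) proposed approximate linear programming for constrained partially observable Markov decision processes (CPOMDPs), but their convergence theorem gives no rate and does not ensure that the constraints hold. We describe a variant whose cost errors are relative to the bounds.

Consider a CPOMDP with discount $\gamma$, a fixed number $d+1$ of states, and rewards, costs and values normalized to $[0,1]$. Suppose that some policy uses at most a fraction $1-\eta$ of every bound. The algorithm returns a stochastic finite state controller that satisfies all constraints exactly, is certified $\epsilon$-optimal, and has $\mathcal O\big(L^{3d/2}(\epsilon\eta(1-\gamma))^{-d/2}\big)$ nodes, where the smallest bound is about $2^{-L}$. This size does not depend on the number of constraints, actions or observations. For $\gamma\ge1/2$, $\eta\le1/4$, sufficiently small $\epsilon$ and sufficiently large $L$, it is optimal in the worst case up to a factor $\mathcal O(L^{d/2})$.

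## 1 Introduction

Constrained POMDPs model agents that act on noisy observations and must keep several expected costs below given bounds. When the costs describe failures, the bounds can be both numerous and tiny. A robot may have a separate collision allowance for each maneuver, and a radio may have a separate interference allowance for each neighbor. An approximation that is accurate to $10^{-3}$ says nothing about an allowance of $10^{-9}$.

Poupart et al. (2015) optimize CPOMDP policies with a linear program over a finite set of beliefs. They show that its value is an upper bound on the optimal reward and that the resulting controller may violate the constraints. Their main theorem (Theorem 3, with an informal proof) states that enlarging the belief set eventually brings the reward within $\epsilon$ of optimal. It leaves open how to obtain feasibility and how large the controller must be. If $\xi$ is the smallest bound and $\eta$ the relative slack, the usual first-order analysis of a grid must resolve errors of order $\epsilon\eta\xi$. With $d+1$ states, this calls for about $(\epsilon\eta\xi)^{-d}$ beliefs.

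We solve the same linear program on a logarithmic grid and compress its solution into a controller. For strictly feasible problems with a fixed number of states, the controller is exactly feasible and is computed in expected time polynomial in the input length, $1/\epsilon$, $1/\eta$ and $1/(1-\gamma)$ (Theorem 2). Compared with the grid bound, the exponent of $1/\epsilon$ in its size is halved and the dependence on $1/\xi$ becomes polylogarithmic. Additional constraints require no additional nodes. We also show that, in the worst case, the exponent $d/2$ cannot be lowered and a factor $\log^d(1/\xi)$ cannot be avoided (Theorem 3).

## 2 Background

A CPOMDP has finite sets $S,A,O$ of states, actions and observations, distributions $\Pr(s'|s,a)$ and $\Pr(o|s',a)$, a discount $\gamma\in(0,1)$ and an initial belief $b_0$. It also has a reward $R$ and costs $C_1,\dots,C_K$ with bounds $c_1,\dots,c_K$. We write $b^{ao}$ for the Bayes update of a belief $b$, and set $b^{ao}=b_0$ when $\Pr(o|b,a)=0$. Policies may be randomized and history dependent. The normalized value of a function $F$ on $S\times A$ is

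$$V_F^\pi=(1-\gamma)\,E\Big[\sum_{t\ge0}\gamma^tF(s_t,a_t)\,\Big|\,\pi\Big].$$

A policy is *feasible* if $V^\pi_{C_k}\le c_k$ for all $k$, and $V_R^*$ is the supremum of $V_R^\pi$ over feasible policies. We assume that $R$ and the $C_k$ take values in $[0,1]$ and that $0<c_k\le1$, which an affine change of units achieves. Let

$$d=|S|-1\ge1,\qquad \xi=\min_kc_k,\qquad L=1+\lceil\log_2(1/\xi)\rceil .$$

The CPOMDP has *margin* $\eta\in(0,1]$ if some policy has $V^\pi_{C_k}\le(1-\eta)c_k$ for all $k$. A margin exists exactly when the problem is strictly feasible. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

A *finite state controller* has finitely many nodes $n$, an initial node, and distributions $\Pr(a|n)$ and $\Pr(n'|n,a,o)$. Its values are found exactly by solving a linear system.

The convergence theorem of Poupart et al. needs repair even as a statement about reward. Their Algorithm 3 generates successor beliefs *averaged* over the actions of the current policy, and this can stall.

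**Example.** Take states $0,1,2$, one observation and $\gamma=1/2$, and start in state $0$. There, action $a_1$ leads to state $1$. Action $a_2$ earns $1$, costs $1$ and leads to the belief $(0,\frac35,\frac25)$. States $i=1,2$ are absorbing, and $a_i$ earns $1$ in state $i$. All other rewards and costs are zero, and the bound is $1/4$.

Every linear program in their iteration plays $a_2$ initially with probability $1/2$. Hence the only belief ever added to the corners is $(0,\frac45,\frac15)$. Their interpolation sends $(0,\frac35,\frac25)$ to corner $2$ with probability $1/4$, so after $a_2$ the controller earns $11/20$ per step instead of $3/5$. It remains $1/80$ below optimal forever.

## 3 Approximate Linear Programming

Small probabilities must be represented accurately, so we use a logarithmic grid. Given $\delta\in(0,1]$, let $\rho=\delta/(4(|S|+2))$. Consider the levels $\xi((1+\rho)^j-1)$ for $j=0,1,\dots$, up to the first that is at least $1$. Let $\hat B$ consist of $b_0$ and the normalizations of all nonzero vectors in $\mathbb R^S$ whose entries are levels. Then $|\hat B|=\mathcal O((L/\delta)^{d+1})$.

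To interpolate a belief $b$, round each coordinate independently and without bias to one of its two neighboring levels. This gives a random vector $X$ with $E[X]=b$ and $|X(s)-b(s)|\le\rho(b(s)+\xi)$. Define

$$w(b',b)=E\big[\,\|X\|_1\,\mathbf 1[X/\|X\|_1=b']\,\big].$$

These weights sum to one, and $\sum_{b'}w(b',b)\,b'=b$. Since $\big|\|X\|_1-1\big|\le\rho(|S|+1)\le1/2$, every $b'$ of positive weight satisfies $|b'(s)-b(s)|\le\frac\delta2(b(s)+\xi)$. Therefore

$$w(b',b)>0\ \Longrightarrow\ b(s)\le(1+\delta)b'(s)+\delta\xi\quad\forall s.\tag{1}$$

Let $\widetilde\Pr(b'|b,a)=\sum_o\Pr(o|b,a)\,w(b',b^{ao})$. A *flow* is a vector $y\ge0$ on $\hat B\times A$ such that

$$\sum_{a}y(b',a)=(1-\gamma)\mathbf 1[b'=b_0]+\gamma\sum_{b,a}y(b,a)\widetilde\Pr(b'|b,a)\quad\forall b'.$$

Flows are the normalized occupancy measures of the finite MDP with transitions $\widetilde\Pr$ (Altman 1999). With $\hat V_F(y)=\sum_{b,a,s}y(b,a)b(s)F(s,a)$, the approximate linear program is

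$$\hat V_R^*=\max_{\text{flows }y}\hat V_R(y)\quad\text{s.t.}\quad\hat V_{C_k}(y)\le c_k\ \ \forall k.\tag{2}$$

We need the upper bound of Poupart et al. in the following form.

**Lemma 1.** *For every policy $\pi$ there is a flow $y$ with $\hat V_F(y)=V_F^\pi$ for all $F$. In particular, if the CPOMDP is feasible, then so is (2), and $\hat V_R^*\ge V_R^*$.*

*Proof.* Fix $F$. The optimal value function $U$ of the unconstrained POMDP with reward $F$ is convex, being a supremum of linear functions. Its Bellman equation and Jensen's inequality give, for $b\in\hat B$,

$$U(b)\le\max_a\Big[(1-\gamma)\sum_sb(s)F(s,a)+\gamma\sum_{b'}\widetilde\Pr(b'|b,a)U(b')\Big].$$

Iterating yields $V_F^\pi\le U(b_0)\le\max_y\hat V_F(y)$. The linear functionals $F\mapsto\hat V_F(y)$ form a polytope as $y$ ranges over flows. We have shown that no $F$ separates the functional $F\mapsto V_F^\pi$ from this polytope, so it belongs to the polytope. ∎

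## 4 Belief Set Compression

One node per belief would be too many. We will merge beliefs into groups and let the controller regenerate a belief at random from its group. The first two lemmas are additive estimates that serve as tools. We prove them in full and claim no priority for them. The third lemma gives the relative estimate that the controller needs.

Let $\mathcal F$ be the set of convex functions on $\mathbb R^d$ whose subgradients lie in $[-1,1]^d$. For $f\in\mathcal F$ and $x,x'\in[0,1]^d$, let

$$J_f(x,x')=f(x)+f(x')-2f\big(\tfrac{x+x'}2\big)\in[0,d].$$

If $g_x$ and $g_{x'}$ are subgradients at $x$ and $x'$, the two subgradient inequalities at the midpoint give

$$J_f(x,x')\le\tfrac12(g_x-g_{x'})\cdot(x-x')\le\tfrac18\|(x+g_x)-(x'+g_{x'})\|_2^2.\tag{3}$$

We use one theorem of Bronshtein (1976). For $0<u\le d$, the functions in $\mathcal F$ that vanish at $0$ have a $u$-net of cardinality $\exp(\mathcal O(u^{-d/2}))$ in the supremum norm on $[0,1]^d$.

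**Lemma 2.** *Any $M\ge2$ distinct points of $[0,1]^d$ contain at least $M/128$ disjoint pairs $e$ such that $\sum_eJ_f(e)=\mathcal O(M^{1-2/d})$ for all $f\in\mathcal F$ simultaneously. For fixed $d$, the pairs can be found in expected polynomial time.*

*Proof.* If $M\le128$, any single pair will do. Assume that $M>128$.

*Case $d=1$.* Sort the points and pair them consecutively. Discard the pairs longer than $4/M$, of which there are fewer than $M/4$. At least $M/8$ pairs remain. The increments of the subgradient across them sum to at most $2$, so (3) bounds the total by $4/M$.

*Case $d=2$.* Join each point $x$ to a nearest neighbor $x'$. Two points that choose the same neighbor subtend an angle of at least $60^\circ$ at it, so all degrees lie between $1$ and $7$. A maximal matching therefore has at least $M/14$ pairs. It suffices to show that $\sum_xJ_f(x,x')=\mathcal O(1)$. By mollification we may assume that $f$ is smooth.

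Write $D(p,r)$ for an open disc. If $\|z-p\|_2\le r/4$, then

$$\|\nabla f(z)-\nabla f(p)\|_2\le\frac2r\int_{D(p,r)}\Delta f.\tag{4}$$

To see this, subtract the tangent plane at $p$, so that $f\ge f(p)=0$, and put $v=\nabla f(z)$. The tangent plane at $z$ shows that $f\ge\|v\|_2r/4$ on a third of the boundary circle. By convexity, the outward derivative on the circle is at least $f/r\ge0$. The divergence theorem gives $\int\Delta f\ge\pi r\|v\|_2/6$, which implies (4).

Now let $p_j=x'+(7/8)^j(x-x')$ and $r_j=\|p_j-x'\|_2/2$ for $j\ge0$, so that $\|p_{j+1}-p_j\|_2=r_j/4$. The discs $D(p_j,r_j)$ lie in $D_x=D(x,\|x-x'\|_2)$. They cover no point more than nine times, since points of the $j$th disc are at distance between $r_j$ and $3r_j$ from $x'$. Let $h(t)$ be the value of $f$ at distance $t$ from $x'$ along the segment to $x$. Then

$$\begin{aligned}J_f(x,x')&\le f(x')-f(x)-\nabla f(x)\cdot(x'-x)=\int_0^{\|x-x'\|_2}t\,h''(t)\,dt\\&\le\sum_j2r_j\|\nabla f(p_{j+1})-\nabla f(p_j)\|_2\le36\int_{D_x}\Delta f.\end{aligned}$$

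If a point lies in two of the discs $D_x$, their centers subtend more than $60^\circ$ at it. These discs thus cover no point more than five times. They all lie in $D(0,3)$, and $\int_{D(0,3)}\Delta f\le6\pi\sqrt2$. Summing over $x$ completes this case.

*Case $d\ge3$.* Put $u_0=M^{-2/d}$. Let $\mathcal P$ be the polytope of distributions over pairs under which each point is covered with probability at most $4/M$.

First fix $f$. Cut $[-1,2]^d$ into $\lfloor(M/2)^{1/d}\rfloor^d$ equal cubes, and pair points whose images $x+g_x$ share a cube. At most $M/2$ points are left over. This gives at least $M/4$ disjoint pairs, each with $J_f=\mathcal O(u_0)$ by (3). The uniform distribution on them lies in $\mathcal P$.

The vectors $(J_f(e))_e$ for $f\in\mathcal F$ also form a polytope. It is described by choosing values and slopes in $[-1,1]^d$ at all points and midpoints, subject to the subgradient inequalities. By the minimax theorem, a single $p\in\mathcal P$ has $E_p[J_f]=\mathcal O(u_0)$ for all $f$, and linear programming finds it.

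Draw $t=\lfloor M/32\rfloor$ independent pairs $e_i$ from $p$. Each meets another with probability at most $8t/M\le1/4$. So with probability at least $1/2$, at least $t/2\ge M/128$ of them meet no other. We keep these.

To bound their total, consider the scales $u_j=2^ju_0\le d$ for $j\ge0$. Let $\mathcal N_j$ be a $(u_j/16)$-net from Bronshtein's theorem, and put

$$a_j=\ln|\mathcal N_j|+\ln(8d/u_j)=\mathcal O(u_j^{-d/2}).$$

A binomial variable $Y$ satisfies $\Pr(Y\ge2E[Y]+a)\le e^{-a}$, because $E[e^Y]\le e^{2E[Y]}$. Hence, except with probability $\sum_ju_j/(8d)\le1/4$, all $j$ and all $g\in\mathcal N_j$ satisfy

$$\#\{i:J_g(e_i)>\tfrac34u_j\}\le2t\,p(J_g>\tfrac34u_j)+a_j.$$

For each $f$ and $j$, some $g\in\mathcal N_j$ has $|J_f-J_g|\le u_j/4$. Thus $\#\{i:J_f(e_i)>u_j\}\le2t\,p(J_f>u_j/2)+a_j$. Every $v\in[0,d]$ satisfies

$$v\le u_0+\sum_ju_j\mathbf 1[v>u_j],\qquad\sum_ju_j\mathbf 1[v>u_j/2]\le4v.$$

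Consequently

$$\sum_iJ_f(e_i)\le tu_0+8t\,E_p[J_f]+\sum_j\mathcal O(u_j^{1-d/2})=\mathcal O(M^{1-2/d}),$$

where the last sum is geometric because $d>2$. A trial succeeds with probability at least $1/4$, and a linear program checks success. We repeat until a trial succeeds. ∎

Write $|\mu|$ for the total mass of a measure $\mu$.

**Lemma 3.** *Let $\mu$ be a finitely supported measure on $[0,1]^d$ and let $N\ge1$. Its support can be partitioned into at most $N$ groups $I$, with means $\bar x_I$, such that*

$$\sum_x\mu(x)f(x)-\sum_I\mu(I)f(\bar x_I)=\mathcal O(N^{-2/d})\,|\mu|\quad\forall f\in\mathcal F.\tag{5}$$

*For fixed $d$, this takes expected polynomial time.*

*Proof.* Start from singletons. Groups with equal means can be merged at no cost. While there are $M>N$ groups with distinct means, apply Lemma 2 to the means of the $\lfloor M/2\rfloor+1$ lightest groups, and merge the resulting pairs. Each of these groups has mass at most $m=2|\mu|/M$.

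Suppose that masses $p,p'\le m$ at $x,x'$ are merged at their mean $z$. Jensen's inequality gives

$$2m\,f\big(\tfrac{x+x'}2\big)\le(p+p')f(z)+(m-p)f(x)+(m-p')f(x').$$

So the merge adds at most $mJ_f(x,x')$ to the left side of (5). A round therefore adds $\mathcal O(M^{-2/d})|\mu|$ and removes at least $M/256$ groups. Summing the geometric series proves (5). ∎

To obtain relative errors, we use the fact that a minimum of nonnegative linear functions is steep only where it is large, provided that distances are measured on a logarithmic scale.

**Lemma 4.** *Let $\mu$ be a finitely supported measure on beliefs and let $\delta\in(0,1]$. There are a map $\phi$ from its support to $\mathcal O(L^d\delta^{-d/2})$ nodes and distributions $\lambda(\cdot|n)$ on its support such that, with $x_n=\sum_{\phi(b)=n}\mu(b)\,b$,*

$$\sum_{b,s}\Big(\sum_n\lambda(b|n)x_n(s)-(1+\delta)\mu(b)b(s)\Big)^+\le\delta\xi|\mu|.\tag{6}$$

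*For fixed $d$, they can be found in expected polynomial time.*

*Proof.* Divide the simplex into the convex cells $\{b:m(s)\le b(s)+\xi<2m(s)\ \forall s\}$, where each $m(s)$ is one of $\xi,2\xi,\dots,2^L\xi$. Every belief has a coordinate with $b(s)+\xi\in[1/|S|,2]$, so only $\mathcal O(L^d)$ cells are nonempty.

In each cell, let $s^*$ maximize $m(s)$, and use the coordinates $t_s=b(s)/(2m(s))\in[0,1]$ for $s\ne s^*$. Apply Lemma 3 in these coordinates with $N=\mathcal O(\delta^{-d/2})$, large enough that the factor $\mathcal O(N^{-2/d})$ in (5) is at most $\delta/(6|S|)$. The groups are the nodes.

Choose $\lambda$ to minimize the left side of (6), which is a linear program. By the minimax theorem, its value is

$$\max_{\alpha_b\in[0,1]^S}\Big[\sum_n\min_b\alpha_b\cdot x_n-(1+\delta)\sum_b\mu(b)\,\alpha_b\cdot b\Big].$$

Fix the vectors $\alpha_b$ and put $g(x)=\min_b\alpha_b\cdot x$. Since $\alpha_b\cdot b\ge g(b)$, it suffices to prove that

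$$\sum_ng(x_n)-\sum_b\mu(b)g(b)\le\delta\sum_b\mu(b)\,(g(b)+\xi).\tag{7}$$

Let $b$ be any point of a cell, and let $\alpha$ attain the minimum in $g(b)$. As $g$ is monotone and homogeneous,

$$g(m)\le\alpha\cdot m\le g(b)+|S|\xi\le2g(m)+|S|\xi=:\Gamma.$$

This has two consequences. First, $\Gamma\le3|S|(g(b)+\xi)$ throughout the cell. Second, the slope of $\alpha\cdot b$ in the coordinate $t_s$ is $2m(s)(\alpha(s)-\alpha(s^*))$, whose absolute value is at most $2\alpha\cdot m\le2\Gamma$.

Hence $-g/(2\Gamma)$ agrees on the cell with a member of $\mathcal F$. By (5), the cell contributes at most $2\Gamma\delta/(6|S|)$ per unit of mass to the left side of (7). This is at most $\delta(g(b)+\xi)$ for every $b$ in the cell, which proves (7). ∎

## 5 Policy Evaluation

We now turn a flow $y$ into a controller. Fix a tolerance $\theta\in(0,1]$, and use the grid with

$$\delta=\frac{\theta(1-\gamma)}{16|S|L}.\tag{8}$$

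Let $\pi(a|b)=y(b,a)/\sum_{a'}y(b,a')$, defined arbitrarily when the denominator is zero. Let $\mu_t$ be the distribution at time $t$ of the finite MDP under $\pi$, so that $y(b,a)=(1-\gamma)\sum_t\gamma^t\mu_t(b)\pi(a|b)$.

Interpolation and compression can each inflate a probability by $1+\delta$ at every step. We anticipate this by compressing the inflated measure

$$\mu=(1-\gamma)\sum_t\gamma^t(1+\delta)^{2(t+1)}\mu_t.$$

Since $\gamma(1+\delta)^2<1$, it is the unique solution of

$$\frac{\mu(b')}{(1+\delta)^2}=(1-\gamma)\mathbf 1[b'=b_0]+\gamma\sum_{b,a}\mu(b)\pi(a|b)\widetilde\Pr(b'|b,a)\quad\forall b'.\tag{9}$$

Take $\phi$ and $\lambda$ from Lemma 4, and extend $\phi$ arbitrarily to all of $\hat B$. The controller $\kappa$ starts in $\phi(b_0)$. In node $n$ it draws $b\sim\lambda(\cdot|n)$ and plays $a\sim\pi(\cdot|b)$. After observing $o$, it draws $b'\sim w(\cdot,b^{ao})$ and moves to $\phi(b')$.

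The belief $b$ need not be stored. It is independent of the state given $n$, and it affects the environment only through $a$. Summing it out gives an equivalent controller on the same nodes:

$$\begin{aligned}\Pr(a|n)&=\sum_b\lambda(b|n)\pi(a|b),\\ \Pr(n'|n,a,o)&\propto\sum_b\lambda(b|n)\pi(a|b)\sum_{\phi(b')=n'}w(b',b^{ao}).\end{aligned}\tag{10}$$

**Algorithm 1** Controller Extraction

```
1: inputs: CPOMDP, θ, flow y
2: outputs: controller κ
3: π(a|b) ← y(b,a) / Σ_a' y(b,a')
4: μ ← solution of Eq. 9
5: (φ, λ) ← compression of μ by Lemma 4
6: κ ← controller of Eq. 10, started in φ(b_0)
```

The next theorem covers all cost functions at once, which is why the number of constraints plays no role.

**Theorem 1.** *For any flow $y$ on the grid given by (8), Alg. 1 returns a controller $\kappa$ with $\mathcal O\big(L^{3d/2}(\theta(1-\gamma))^{-d/2}\big)$ nodes such that, for every $F:S\times A\to[0,1]$,*

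$$\hat V_F(y)-2\theta\ \le\ V_F^\kappa\ \le\ (1+\theta)\hat V_F(y)+\theta\xi.\tag{11}$$

*Proof.* The size follows from Lemma 4 and (8). The left inequality follows from the right one applied to $1-F$. For the right one, we compare $\mu$ with $y$, and then $\kappa$ with $\mu$.

Let $Y$ equal $t+1$ with probability $(1-\gamma)\gamma^t$, and put $X=e^{2\delta Y/\theta}$. By (8),

$$E[X^{2L}]\le E[e^{(1-\gamma)Y/4}]=\frac{1-\gamma}{e^{-(1-\gamma)/4}-\gamma}\le\frac43.$$

In particular $|\mu|\le4/3$. Moreover $X-2\le2(X/2)^{2L}\le\frac\xi2X^{2L}$, so

$$(1+\delta)^{2Y}\le X^\theta\le1+\theta(X-1)\le1+\theta+\tfrac12\theta\xi X^{2L}.$$

Put $u(b,s)=\mu(b)b(s)$. Let $F_t\in[0,1]$ be the expectation of $F$ at time $t$ in the finite MDP, so that $\hat V_F(y)=E[F_{Y-1}]$. Then

$$\sum_{b,s,a}u(b,s)\pi(a|b)F(s,a)=E\big[(1+\delta)^{2Y}F_{Y-1}\big]\le(1+\theta)\hat V_F(y)+\tfrac23\theta\xi.\tag{12}$$

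Next define two stochastic matrices on $\hat B\times S$:

$$\begin{aligned}P\big((b,s),(b',s')\big)&=\sum_{a,o}\pi(a|b)\Pr(s'|s,a)\Pr(o|s',a)\,w(b',b^{ao}),\\ Q\big((b,s),(b',s')\big)&=\lambda(b'|\phi(b))\,\mathbf 1[s'=s].\end{aligned}$$

Let $u_0(b,s)=\mathbf 1[b=b_0]\,b_0(s)$. Under $\kappa$, the normalized discounted occupancy $v$ of the drawn belief and the true state satisfies

$$v=\big((1-\gamma)u_0+\gamma vP\big)Q.$$

By Bayes' rule,

$$(uP)(b',s')=\sum_{b,a,o}\mu(b)\pi(a|b)\Pr(o|b,a)\,w(b',b^{ao})\,b^{ao}(s').$$

So (1) and (9) give the entrywise inequality $(1-\gamma)u_0+\gamma uP\le u/(1+\delta)+e_1$, where $e_1\ge0$ and $\|e_1\|_1\le|S|\delta\xi|\mu|$. By (6), $uQ\le(1+\delta)u+e_2$, where $e_2\ge0$ and $\|e_2\|_1\le\delta\xi|\mu|$. Together these give

$$\big((1-\gamma)u_0+\gamma uP\big)Q\le u+e_1Q+e_2.$$

Hence $v-u\le\gamma(v-u)^+PQ+e_1Q+e_2$. Taking positive parts and summing,

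$$\|(v-u)^+\|_1\le\frac{(|S|+1)\delta\xi|\mu|}{1-\gamma}\le\frac{\theta\xi}8.\tag{13}$$

Finally, $V_F^\kappa=\sum_{b,s,a}v(b,s)\pi(a|b)F(s,a)$, so (12) and (13) prove (11). ∎

By Lemma 1, Theorem 1 also applies to an arbitrary policy. One controller of the stated size reproduces all of that policy's values in the sense of (11).

## 6 Convergence

Alg. 2 lowers the bounds by a relative amount and refines the grid until the gap closes. It does not need to know the margin.

**Algorithm 2** Iterative Relative-Error Linear Programming

```
1: inputs: CPOMDP, ε
2: outputs: controller κ, upper bound V̂*_R
3: for θ = 1/4, 1/8, 1/16, ... do
4:     build B̂ and w with δ from Eq. 8
5:     V̂*_R ← value of LP (2)
6:     if LP (2) with bounds (1 − 2θ)c_k has an optimal solution y then
7:         κ ← controllerExtraction(CPOMDP, θ, y)
8:         if V̂*_R − V^κ_R ≤ ε then return κ, V̂*_R
9:     end if
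10: end for
```

**Theorem 2.** *Let $\epsilon\in(0,1]$, and consider a CPOMDP normalized as in Section 2, with $d+1$ states, any number of constraints and margin $\eta$. Alg. 2 terminates with probability one. Its output always satisfies*

$$V^\kappa_{C_k}\le c_k\ \ \forall k,\qquad V_R^*-V_R^\kappa\le\hat V_R^*-V_R^\kappa\le\epsilon,$$

*and the number of nodes of $\kappa$ is*

$$\mathcal O\Big(L^{3d/2}\big(\epsilon\eta(1-\gamma)\big)^{-d/2}\Big).$$

*For fixed $d$ and rational data, the expected running time is polynomial in the binary input length, $1/\epsilon$, $1/\eta$ and $1/(1-\gamma)$.*

*Proof.* By Theorem 1, every controller built in line 7 satisfies

$$V_{C_k}^\kappa\le(1+\theta)(1-2\theta)c_k+\theta\xi\le c_k.$$

Lemma 1 gives $\hat V_R^*\ge V_R^*$, so any returned controller has the stated guarantees on costs and reward.

Now suppose that $\theta\le\epsilon\eta/4$. Let $y^*$ solve (2), and let $y^\circ$ be the flow that Lemma 1 assigns to a policy attaining the margin. The flow $(1-2\theta/\eta)y^*+(2\theta/\eta)y^\circ$ respects the lowered bounds and has reward at least $\hat V_R^*-2\theta/\eta$. Line 6 therefore succeeds, and Theorem 1 gives

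$$V_R^\kappa\ge\hat V_R^*-2\theta/\eta-2\theta\ge\hat V_R^*-\epsilon.$$

The algorithm thus stops with $\theta\ge\epsilon\eta/8$, which gives the size bound.

Since $L$ is at most linear in the input length, every grid has polynomial size and polynomial bit length. Each of the $\mathcal O(\log(2/(\epsilon\eta)))$ iterations solves linear programs and linear systems of polynomial size and applies Lemma 4 once. ∎

A margin is needed only for exact feasibility. If the CPOMDP is merely feasible, apply Alg. 1 with $\theta=\epsilon/2$ to a solution of (2). By Theorem 1, the result has $\mathcal O(L^{3d/2}(\epsilon(1-\gamma))^{-d/2})$ nodes, gap $\hat V_R^*-V_R^\kappa\le\epsilon$, and costs at most $(1+\epsilon)c_k$.

## 7 Lower Bound

The following bound applies to all finite state controllers, however they are computed. In the construction, almost all of one cost comes from rare periods of uncertainty. Their beliefs range over many orders of magnitude and must be tracked for about $1/(1-\gamma)$ steps.

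**Theorem 3.** *Let $d\ge1$, $\gamma\in[1/2,1)$, $\eta\in(0,1/4]$ and $\epsilon\in(0,1]$ satisfy $\epsilon\eta\le(1-\gamma)^2/(6000(d+1)^3)$. Let $L\ge40\ln(1/(\epsilon\eta))$ be an integer. There is a CPOMDP with $d+1$ states, two constraints, margin $\eta$ and $\xi=2^{1-L}$ in which every feasible controller with reward at least $V_R^*-\epsilon$ has*

$$\Omega\Big(L^d\big(\epsilon\eta(1-\gamma)\big)^{-d/2}\Big)$$

*nodes. The action and observation sets depend on the parameters.*

*Proof.* Let $S=\{0,\dots,d\}$, and write $|\cdot|$ for the supremum norm on $\mathbb R^d$. For $x\in\mathbb R_{\ge0}^S$, let $G(x)=\prod_sx(s)^{1/|S|}$. If $x$ is positive, its *position* is $\ell(x)=(\ln(x(s)/x(0)))_{s=1}^d$.

Let $\beta_\ell$ be the vector with position $\ell$ and $G(\beta_\ell)=1$, and put $\alpha_\ell=\beta_{-\ell}/|S|$. The numbers $\ln\beta_\ell(s)$ are linear in $\ell$, sum to zero and are at most $2|\ell|$ in absolute value. The largest is at least $|\ell|/|S|$. For positive $x$ we have $\alpha_\ell\cdot x=G(x)\sum_s\beta_{\ell(x)-\ell}(s)/|S|$. Using $e^u\ge1+u+(u^+)^2/2$, we obtain

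$$G(x)\Big(1+\frac{|\ell(x)-\ell|^2}{2|S|^3}\Big)\le\alpha_\ell\cdot x\le G(x)\,e^{2|\ell(x)-\ell|}.\tag{14}$$

If $x$ is not positive, then $\alpha_\ell\cdot x\ge0=G(x)$.

*The model.* Set

$$\Lambda=\frac L{40},\quad H=\frac1{1-\gamma^2},\quad\sigma=\frac{\sqrt{1-\gamma}}3,\quad r^2=\frac{300|S|^3\epsilon\eta}H,\quad p=\frac{(1-\gamma)e^{-2\Lambda}}4,\quad\nu=\frac{\gamma p}{|S|}.$$

The hypotheses give $r\le\sigma$, $e^{-\Lambda}\le\epsilon\eta$ and $\nu\ge e^{-3\Lambda}/(8|S|)$. Choose a spacing $h\le r$ such that $\sigma/h$ is an integer, and a multiple $\Lambda'\in[10\Lambda,11\Lambda]$ of $h$. Write $D_a=h\mathbb Z^d\cap[-a,a]^d$. Let $U$ be uniform on $D_\Lambda$ and let $\zeta,\zeta_1,\zeta_2,\dots$ be uniform on $D_\sigma$, all independent.

The process starts in state $0$. An action consists of a mode, a guess $\ell\in D_{\Lambda'}$ and a bit. There are two modes.

- *Wait* leaves the state unchanged. Each $o\in D_\sigma$ is observed with probability $\gamma\beta_o(s')/\#D_\sigma$.
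- *Reset* draws the state uniformly. Each $o\in D_\Lambda$ is observed with probability $p\beta_o(s')/\#D_\Lambda$.

With the remaining probability, the observation reveals $s'$. The listed probabilities sum to at most $\gamma\cosh(2\sigma)\le1$ and $(1-\gamma)/4$, respectively, so this is well defined.

The reward is the bit. The first cost is the indicator of waiting, with $c_1=1/2$. The *loss* is $\alpha_\ell(s)$ when waiting and $2H\alpha_\ell(s)$ when resetting. Put $c=H\nu/2$. The second cost is the loss plus $4\eta c$ times the bit, with $c_2=(1+4\eta+\epsilon\eta)c$.

The second cost is at most $2He^{22\Lambda}$, so $c_2/\max C_2\ge e^{-27\Lambda}\ge2^{1-L}$. A common rescaling therefore makes $C_2\le1$ and $c_2=2^{1-L}$. We continue in the original units.

*A good policy.* Consider resetting whenever the state is known and waiting otherwise. Its discounted reset frequency is at least $1/(1+\gamma/4)\ge4/5$. Mixing it at time $0$ with always waiting gives any reset frequency $f\le4/5$.

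Attach to each history of length $\tau$ the vector $(1-\gamma)\gamma^\tau\Pr(\text{history},s_\tau=\cdot)$. This vector is either positive or supported on one state. The positive vectors with $t$ waits since the last reset have total $G$-value $\nu f\gamma^{2t}$. Weighted by $G$, their positions are distributed as $W_t=U+\zeta_1+\dots+\zeta_t$. The policy guesses as follows.

- If the position lies in $D_{\Lambda'}$, it guesses the position. By (14), the total loss is at most $H\nu f$.
- If the position lies outside $D_{\Lambda'}$, it guesses $0$. We have $E[e^{3|W_t|}]\le2de^{3\Lambda}\cosh(3\sigma)^t\le2de^{3\Lambda}\gamma^{-t}$. By (14), the total loss is at most $\nu e^{-\Lambda'}\sum_t\gamma^{2t}E[e^{3|W_t|}]\le8de^{-7\Lambda}c$.
- If the state $s$ is known, it picks a guess with $\alpha_\ell(s)\le e^{-\Lambda'/2}/|S|$. This is $\Lambda'$ times the $s$th unit vector if $s\ge1$, and $(-\Lambda',\dots,-\Lambda')$ if $s=0$. The total loss is at most $He^{-5\Lambda}\le16|S|e^{-2\Lambda}c$.

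The loss is thus at most $(2f+\epsilon\eta)c$. Taking $f=1/2$ and bit $1$ shows that $V_R^*=1$. Taking $f=(1+\eta)/2$ and bit $0$ gives margin $\eta$, because $1+\eta+\epsilon\eta\le(1-\eta)(1+4\eta+\epsilon\eta)$.

*Accounting for a controller.* Consider a feasible $N$-node controller with reward at least $1-\epsilon$. Its reset frequency $f$ is at least $1/2$, and its loss is at most $(1+5\epsilon\eta)c$.

Let $x_n(s)$ be the normalized discounted occupancy of node $n$ and state $s$, and let $\ell_n=\ell(x_n)$ when $x_n$ is positive. Put

$$\omega_n=\Pr(\text{wait}|n)\,G(x_n),\qquad\omega=\sum_n\omega_n,\qquad\omega'=\sum_nG(x_n)-\omega.$$

The occupancy equations write each $x_n$ as a sum of *pieces* $z$. There is one piece for each preceding node, action and observation, and the initial node also receives $(1-\gamma)b_0$. Let $n(z)$ be the node that receives $z$. Sums below run over positive pieces and positive nodes. The observation probabilities give, for every function $\psi$,

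$$\sum_zG(z)\psi(\ell(z))=\gamma^2\sum_n\omega_nE[\psi(\ell_n+\zeta)]+\nu f\,E[\psi(U)].\tag{15}$$

Let $q_n=G(x_n)-\sum_{n(z)=n}G(z)$ and $q=\sum_nq_n$. Expanding $G(x_n)=\alpha_{\ell_n}\cdot x_n$ over the pieces and using (14) shows that $q_n\ge0$ and that

$$\sum_zG(z)|\ell(z)-\ell_{n(z)}|^2\le2|S|^3q.$$

Taking $\psi=1$ in (15) gives $\omega=H(\nu f+q-\omega')$. The loss is at least $\omega+2H\omega'=H(\nu f+q+\omega')$, so $q+\omega'\le3\epsilon\eta\nu$. It follows that

$$\omega\ge\frac{H\nu}3,\qquad\sum_zG(z)\le H\nu,\qquad\sum_zG(z)|\ell(z)-\ell_{n(z)}|^2\le6|S|^3\epsilon\eta\nu.\tag{16}$$

*The occupancy is spread out.* Call a point of $\mathbb R^d$ *crowded* if more than $M=20N(7\sigma/\Lambda)^d$ nodes have positions within $2\sigma$ of it. Let

$$\chi(x)=\big(1-\operatorname{dist}(x,\text{crowded points})/\sigma\big)^+,$$

with $\chi=0$ if no point is crowded. Where $\chi>0$, more than $M$ nodes lie within $3\sigma$. The probability that $U$ lies within $3\sigma$ of a given point is at most $(7\sigma/\Lambda)^d$. By Markov's inequality, $E[\chi(U+x)]\le1/20$ for every $x$.

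Define $\psi(x)=\sum_{t\ge0}\gamma^{2t}E[\chi(x+\zeta_1+\dots+\zeta_t)]$. This function takes values in $[0,H]$, is $(H/\sigma)$-Lipschitz, and has $E[\psi(U)]\le H/20$. Since $\omega_n\le G(x_n)$,

$$\sum_n\omega_n\psi(\ell_n)\le Hq+\sum_zG(z)\psi(\ell(z))+\frac H\sigma\sum_zG(z)|\ell(z)-\ell_{n(z)}|.$$

Substitute (15) and use $\psi=\chi+\gamma^2E[\psi(\cdot+\zeta)]$. Bounding the last sum by Cauchy–Schwarz and (16) gives

$$\sum_n\omega_n\chi(\ell_n)\le H\nu\Big(\frac1{20}+3\epsilon\eta+\frac{\sqrt{54|S|^3\epsilon\eta}}{1-\gamma}\Big)\le\frac{H\nu}6.$$

The weights $\omega_n$ of nodes at uncrowded positions therefore sum to at least $H\nu/6$.

*Counting nodes.* If $\ell_n$ is uncrowded, the probability that $\ell_n+\zeta$ lies within $r$ of some node position is at most

$$M\Big(\frac{3r}{2\sigma}\Big)^d=20N\Big(\frac{21r}{2\Lambda}\Big)^d.$$

Suppose that this is at most $1/2$. Applying (15) to the squared distance from the set of node positions gives

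$$\sum_zG(z)|\ell(z)-\ell_{n(z)}|^2\ge\gamma^2\,\frac{H\nu}6\,\frac{r^2}2\ge\frac{300}{48}|S|^3\epsilon\eta\nu,$$

which contradicts (16). Hence $N>\frac1{40}\big(2\Lambda/(21r)\big)^d$, which is the claimed bound. ∎

## 8 Related Work

The linear program, its upper bound, the gap test and the idea of lowering the cost bounds come from Poupart et al. (2015). Interpolation bounds go back to Lovejoy (1991) and Hauskrecht (2000). Even-Dar, Kakade, and Mansour (2005) give a first-order analysis of belief grids, and Helmeczi, Kavaklioglu, and Cevik (2022) study grid programs for CPOMDPs.

Saldi (2019) obtains rates and feasible policies for quantized constrained MDPs under regularity conditions. Applied to beliefs, those policies read the exact belief and are not finite state controllers. Walraven and Spaan (2018) mix unconstrained policies, and such a mixture can have $K+1$ components. Khonji, Jasour, and Williams (2019) treat constant horizons. Zaccaria et al. (2026) give additive guarantees for finite windows with one constraint under filter stability, which is not assumed here. Kutay, Eryilmaz, and Shroff (2026) give upper and lower bounds on the loss due to finite memory in unconstrained POMDPs.

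The exponent $2/d$ is classical for approximating one convex function (Dudley 1974), and the map $x\mapsto x+g_x$ is that of Minty (1962). Kartowsky and Tal (2019) reach the same exponent for mutual information by repeatedly merging light pairs, and Lemma 3 follows their scheme. Choosing one matching for a whole class of tests is an idea from Chazelle and Welzl (1989).

The duality step in Lemma 4 is a one-sided form of the randomization criterion of Le Cam (1964). Geometric grids are a standard route to relative error (Papadimitriou and Yannakakis 2000), and Feng, Liu, and Liu (2024) apply them to likelihood ratios. The potential $G$ in Section 7 is the affinity of Matusita (1967).

## 9 Conclusion

For strictly feasible CPOMDPs with a fixed number of states, approximate linear programming yields near-optimal controllers that satisfy every constraint exactly. Their size is independent of the number of constraints and polylogarithmic in the reciprocal of the smallest bound. In the range of Theorem 3, the powers of $\epsilon$, $\eta$ and $1-\gamma$ are optimal, while the power of $L$ is determined only to lie between $d$ and $3d/2$.

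The results are theoretical. The constants grow with $d$, and the intermediate linear program is much larger than the final controller. It remains open to close the gap in $L$ and to generate the compressed belief set directly.
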